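# How hard are nonlinear equations with a polynomial condition number?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equations $F(x)=0$ in $n$ unknowns, where $F$ is given by a polynomial-time program and its Jacobian is Lipschitz continuous, with singular values between $1$ and $Q$ everywhere. Both $Q$ and the Lipschitz constant may be exponential in the input size. We show that decreasing the residual by ten percent in the special case $Q\le n$ is as hard as computing the root to high precision in the general case. Both tasks are equivalent, under randomized polynomial-time reductions, to the sink-of-verifiable-line problem. A polynomial-time method for the special case would solve P-matrix linear complementarity problems and simple stochastic games in polynomial time.

---

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with

$$\|h\|\le\|F'(x)h\|\le Q\|h\|\qquad\text{for all }x,h.\tag{1}$$

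By a theorem of Hadamard (1906), $F$ is a diffeomorphism. It has one root, and the residual $\|F(x)\|$ measures the distance to that root within the factor $Q$.

Goldstein (1988) studied the cost of global Newton methods on this class. If $F'$ has Lipschitz constant $L$, his version of the method of Smale (1986) reaches the region of quadratic convergence within $11.46\,L\|F(0)\|\ln(1.443\ln 8Q)$ steps, rounded up. For strongly convex minimization he compared it with the method of Nesterov (1983), whose cost depends on $Q$ and not on $L$. The comparison suggests a question. Is there a method for the whole class (1) whose cost is polynomial in $n$ and $Q$, with $L$ entering only through its logarithm?

We show that such a method would yield a randomized one that is polynomial in $n$, $\log Q$ and $\log L$. In the worst case, therefore, a polynomial condition number is no help. We also identify the common difficulty. It is that of finding the end of an exponentially long sequence whose terms can be recognized when presented. The hard maps are explicit programs, so the result applies to methods that inspect the formula for $F$.

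The closest earlier work is of two kinds. Hirsch, Papadimitriou and Vavasis (1989) and Rubinstein (2016) constructed hard fixed point problems with moderate Lipschitz constants, but their displacement maps are far from one-to-one. Hubáček and Yogev (2017) and Fearnley, Goldberg, Hollender and Savani (2023) proved hardness for continuous local search and gradient descent, with exponentially small tolerances. For nonlinear systems, Yudin and Gasnikov (2026) give oracle lower bounds for methods of Gauss–Newton type, and Borisevich (2026) gives an exponential lower bound for one continuation certificate. We know of no published hardness theorem for explicit maps satisfying (1) with polynomial $Q$.

Our map has one block of outputs whose coordinates are almost all near integers, unless the input discloses the answer. The equation asks for this block to be the center of a unit cube. Pushing coordinates toward integers destroys information. We store that information, in the manner of Bennett (1973), in a second block treated in the same way on a finer scale, and so on through $K$ levels. Each level uses the one below it twice, as in the example of Klee and Minty (1972). The main work is to keep the distortions of the levels from multiplying.

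We now fix the two problems. Norms are Euclidean unless marked.

An *equation of size* $N$ is a program of length at most $N$ for a map $F$ satisfying (1), with $F'$ Lipschitz of constant $L$, where

$$n\le N,\qquad Q,L\le2^N,\qquad 1\le\|F(0)\|\le2^N .$$

Given a rational $x$ and an integer $t$, the program returns $F(x)$ within $2^{-t}$. Its time is bounded by a fixed polynomial, of sufficiently high degree, in $N$, $t$ and the length of $x$. Difference quotients then give $F'$ in polynomial time.

A *verifiable line* consists of a bit string $y_0$, an integer $T$ in binary, and two circuits Next and Test. Put $y_{j+1}=\mathrm{Next}(y_j,j)$. For $0\le j\le T$, the circuit $\mathrm{Test}(y,j)$ accepts exactly when $y=y_j$. The task is to find the last vertex $y_T$. This is the sink-of-verifiable-line problem of Abbott, Kane and Valiant (2004) and Bitansky, Paneth and Rosen (2015).

In both problems the stated properties are promised, and a method need not check them.

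**THEOREM 1.0** From a verifiable line one can construct, in deterministic polynomial time, an equation with $F$ of class $C^2$ and $Q\le n$, such that $y_T$ can be computed in polynomial time from any rational $x$ with

$$\|F(x)\|\le0.9\,\|F(0)\| .$$

The proof occupies 2.0 through 7.1. The converse is short.

**THEOREM 1.1** From an equation of size $N$ and an integer $t$, a randomized algorithm, polynomial in $N$ and $t$, constructs with probability at least $1-2^{-N}$ a verifiable line whose last vertex gives the root within $2^{-t}$.

PROOF. We may assume $N\ge10$. Put $T=2^{2N+1}$ and $x_j=F^{-1}((1-j/T)F(0))$. Then $\|x_{j+1}-x_j\|\le2^{-N-1}$. A Newton step toward $x_j$ turns an error $e$ into at most $Le^2/2$. So $x_j$ can be computed to any precision in polynomial time from a point within $2^{-N}$ of it.

Take a cubical grid of mesh $g=2^{-3N-t}$, and shift it in every coordinate by a random multiple of $2^{-6N}g$ in $[0,g)$. Except with probability $3n(T+1)2^{-6N}\le2^{-N}$, no $x_j$ is within $2^{-6N}g$ of a wall. Let $y_j$ be the cell containing $x_j$.

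The circuit Next starts Newton's method at the center of $y_j$ and locates $x_{j+1}$. The circuit Test computes, within $2^{-N-2}$, the residual of the $j$th equation at the center of the proposed cell. It rejects if the result exceeds $2^{-N-1}$. The true cell survives, and a surviving center is within $2^{-N}$ of $x_j$. Test then locates $x_j$ and compares cells. ∎

**COROLLARY 1.2** If one of the following tasks has a randomized polynomial-time algorithm, then all three do.

(a) Find the last vertex of a verifiable line.

(b) Given an equation with $Q\le n$, find $x$ with $\|F(x)\|\le0.9\|F(0)\|$.

(c) Given any equation, and $t$ in unary, find the root within $2^{-t}$.

PROOF. Theorem 1.0 reduces (a) to (b). Taking $t=N+1$ reduces (b) to (c). Theorem 1.1 reduces (c) to (a). ∎

**REMARK 1.3** Fearnley, Gordon, Mehta and Savani (2020) reduce P-matrix linear complementarity, and simple stochastic, mean payoff and parity games, to finding the end of a single path. The vertices of the path are recognizable, successors are computable, and a computable integer potential increases strictly along it from $0$. Let $y_j$ be the last vertex of potential at most $j$. This is a verifiable line. So a polynomial-time method for (b) solves all these problems in polynomial time.

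In the other direction, Bitansky, Paneth and Rosen (2015) show that (a) has no polynomial-time algorithm if indistinguishability obfuscation and injective one-way functions exist, both with subexponential security. Under that assumption neither does (b).

We turn to the proof of Theorem 1.0. Let $K$ be the number of bits in the given line; by padding, $K$ is large. Put $l_k=3(2^k-1)$. By repeating the last vertex, assume $T=l_K$. Two published results are used.

*Fixed points.* There is an absolute $\epsilon>0$ with the following property. From a verifiable line one can construct in polynomial time a map $f$ of $[-1,1]^p$ into itself, with polynomial Lipschitz constant and computable in polynomial time, such that any $\xi$ with $\|f(\xi)-\xi\|\le\epsilon\sqrt p$ yields the last vertex in polynomial time. This is the reduction to End-of-Line in Bitansky, Paneth and Rosen (2015), followed by the Euclidean fixed point construction of Rubinstein (2016).

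For $i\le i'$, apply this to the line $(y_{\min(j,i)},y_j)$, $j\le i'$. We obtain a map $f_{i,i'}$ whose approximate fixed points yield both $y_i$ and $y_{i'}$. By repeating coordinates and halving $\epsilon$, we give all these maps the same dimension $p$.

*List decoding* (Sudan, 1997). Given values at $D$ distinct points of a prime field with at most $2D$ elements, one can list in polynomial time all polynomials of degree below $K$ that take at least $2\sqrt{KD}$ of them.

A quantity is *polynomial* if it is bounded by a fixed power of $K$. A map is *tame* if it is $C^2$, has polynomial first derivatives, has second derivatives at most $2^{\text{polynomial}}$, and can be evaluated to $t$ bits in time polynomial in $K$, $t$ and the length of its argument. For a *tame diffeomorphism* we also require the inverse to have polynomial first derivatives. These bounds include derivatives in any parameters.

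Let $\lambda(t)=6t^5-15t^4+10t^3$ on $[0,1]$, with $\lambda=0$ to the left and $\lambda=1$ to the right. Then $0\le\lambda'\le2$. We often use the fact that a cutoff function has derivative zero wherever it takes its least or greatest value.

Let $J$ be the absolute constant fixed in Lemma 4.0, and put $q=Jp$, $m=(K+1)q$ and $\alpha=2^{-20}$. Take a list of $O(m^4)$ vectors in $\{\pm1\}^m$ in which any four coordinates are independent and unbiased. (Use one bit of the values of the polynomials of degree at most three over a field of characteristic two.) Let $D\ge2^{42}K$ be polynomial and divisible by $2^{20}$, by $p^J$ and by the length of the list. Put $s=\alpha D$.

Let $W$ be the $D\times m$ matrix whose rows are the list, repeated and divided by $\sqrt D$. It is an isometry, and $\sum_i(Wb)_i^4\le3\|b\|^4/D$. By the Schwarz inequality, the submatrix on any set $I$ of at most $2s$ rows satisfies

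$$\|W_I\|\le(6\alpha)^{1/4}\le1/16.\tag{2}$$

A *block* is a point of $\mathbb R^D$. Let $d(x)$ be the $(s+1)$st largest of the numbers $\operatorname{dist}(x_i,\mathbb Z)$. The function $d$ is $1$-Lipschitz, and $x$ lies within $\sqrt D\,d(x)$ of the set $\{d=0\}$. For $r\le1/8$ put

$$\chi_r(x)=1-\lambda\Big(\sum_i\lambda\big(\operatorname{dist}(x_i,\mathbb Z)/r-1\big)-s\Big).$$

This is $1$ where $d\le r$ and $0$ where $d\ge2r$. Its gradient is at most $4\sqrt D/r$.

The next lemma lets a block with small $d$ carry $m$ further numbers. It is a robust regression in the spirit of Huber (1973) and Candès and Tao (2005).

**LEMMA 2.0** Let $\rho=2^{-19}$. There are a tame map $\ell:\mathbb R^D\to\mathbb R^m$ and a polynomial $L_0$ such that $\|\ell(x)\|\le L_0(d(x)+2^{-K})$ for all $x$, and

$$\ell(x+Wb)=\ell(x)+b\qquad\text{whenever }d(x)\le\rho,\ \|b\|\le\rho.\tag{3}$$

PROOF. Put $\tau_j=2^{-j-3}$ and $R_j=\tau_j\sqrt s/2$. Let $\kappa_j$ be the odd function of period $1$ with

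$$\kappa_j'(t)=\lambda(2-|t|/\tau_j)-8\tau_j\lambda(8|t|-2),\qquad |t|\le1/2 .$$

Then $\kappa_j(t)=t$ for $|t|\le\tau_j$, $|\kappa_j|\le2\tau_j$, and $-8\tau_j\le\kappa_j'\le1$. Applying it to each coordinate, define

$$\Phi_j(x,b)=W^{T}\big[Wb+\kappa_j(x-Wb)\big].$$

We have $\Phi_j(x+Wb',b+b')=\Phi_j(x,b)+b'$. Everywhere, $\|\partial_x\Phi_j\|\le1$ and $\|\partial_b\Phi_j\|\le1+8\tau_j$.

Suppose $d(x)\le\tau_j/2$ and $\|b\|\le R_j$. At most $s$ coordinates have $\operatorname{dist}(x_i,\mathbb Z)>d(x)$, and at most $s$ have $|(Wb)_i|>\tau_j/2$. At every other coordinate the bracket is at most $d(x)$ in size, and $\kappa_j'=1$. Thus (2) gives

$$\|\Phi_j(x,b)\|\le\sqrt D\,d(x)+\tfrac1{16}\big(R_j+2\tau_j\sqrt{2s}\big)\le\sqrt D\,d(x)+R_j/2,\qquad\|\partial_b\Phi_j\|\le1/128 .$$

For $d(x)\le5\rho$, the map $\Phi_0(x,\cdot)$ therefore contracts the ball of radius $R_0$ into the ball of radius $3R_0/4$. Let $b_0(x)$ be its fixed point. It is $C^2$, is computable by iteration, and satisfies (3) by uniqueness.

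Put $b_{j+1}(x)=\Phi_j(x,b_j(x))$. Each $b_j$ satisfies (3). If $d(x)=0$, then $\|b_j\|\le R_j$ by induction. Since $\sum\tau_j<1$, the derivative of $b_K$ is $O(K)$. Take $\ell=\chi_{2\rho}b_K$, extended by zero. Its size is bounded by combining its Lipschitz constant with the estimate on $\{d=0\}$. ∎

**DEFINITION 2.1** Divide the coordinates of $\mathbb R^m$ into $K+1$ groups of $q$. Write $\ell_k$ for group $k$ of $\ell$, and $W_k$ for the corresponding columns of $W$. Let $V_k$ be the span of groups $k,\dots,K+1$.

The *$k$-content* of a block $x$ is the projection $b$ of $\ell(x)$ on $V_k$. Its *$k$-base* is $c=x-Wb$. After enlarging $L_0$,

$$d(x)\le d(c)+\|b\|\le L_0\big(d(x)+2^{-K}\big).\tag{4}$$

If $\bar b\in V_k$ and $d(c),\|b\|,\|\bar b\|\le\rho/2$, then by (3) the block $c+W\bar b$ has base $c$ and content $\bar b$. In this range the content can be rewritten freely.

**CONSTRUCTION 3.0** Put $\Lambda=K^{200}$. We need a tame function $\omega:[0,\infty)\to[0,\pi/2]$, equal to $\pi/2$ on $[0,1]$ and to $0$ on $[\Lambda,\infty)$, with

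$$t|\omega'(t)|\le\tfrac12\min(\sin\omega,\cos\omega)+1/K.\tag{5}$$

Let $g(t)=K/(K+t^{1/100})$, so that $t|g'|=g(1-g)/100$. Let $\varphi(g)=g\lambda(Kg-1)$ for $g\le1/2$, and $\varphi(g)=1-\varphi(1-g)$ otherwise. Then $0\le\varphi'\le5$ and $|\varphi(g)-g|\le2/K$, so $\omega=\frac\pi2\varphi(g)$ will do. By concavity of the sine, (5) also holds for $\mu\omega$ and $\pi/2-\mu\omega$, for any constant $\mu\in[0,1]$.

Let two blocks have $k$-bases $c,c'$ and $k$-contents $b,b'$, and put $R=\|(b,b')\|$. For $r,r'\le\rho/(8\Lambda)$ define the angles

$$\Theta_{r',r}=\chi_{r'}(c)\,\chi_r(c')\,\omega(R/r),\qquad\Theta_r=\Theta_{r,r}.$$

The *$k$-twist* by a combination $\beta$ of such angles keeps the bases and replaces the contents by

$$\bar b=b\cos\beta-b'\sin\beta,\qquad\bar b'=b\sin\beta+b'\cos\beta .$$

It preserves $c$, $c'$ and $R$, so its inverse is the twist by $-\beta$. When the radii have polynomial reciprocals it is a tame diffeomorphism. Where $\beta=\pi/2$ we call it an *exchange*.

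For small $\nu>0$, the *$k$-contraction* of a block keeps $c$ and multiplies $b$ by

$$1-(1-\nu)\chi_{\rho/8}(c)\,\lambda(2-8\|b\|/\rho).$$

This factor equals $\nu$ when $d(c),\|b\|\le\rho/8$. It is at least $\nu$ and is nondecreasing in $\|b\|$. So the contraction is a diffeomorphism with derivative at most $P$ and inverse derivative at most $P/\nu$. Here and below, $P$ denotes polynomial bounds that do not depend on $\nu$.

**LEMMA 3.1** Fix the bases in a twist. Suppose $\beta=\beta(R)\in[0,\pi/2]$ satisfies (5), and $|\beta'|\,\|b\|\le1/K$. Then $\partial\bar b/\partial b$ and $\partial\bar b'/\partial b$ have norm at most $1+2/K$. So do $\partial b/\partial\bar b$ and $\partial b/\partial\bar b'$ for the inverse twist.

PROOF. We have $\partial\bar b/\partial b=\cos\beta\,I-\beta'\,\bar b'b^T/R$, of norm at most $1+1/K$. For the inverse, $\partial b/\partial\bar b=\cos\beta\,I+\beta'\,b'\bar b^T/R$. Since $\|\bar b\|\le\|b\|+R\sin\beta$, its norm is at most

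$$\cos\beta+\tfrac12\sin^2\beta+2/K\le1+2/K .$$

The other two derivatives are treated alike, with sine and cosine interchanged. ∎

No continuous bounded displacement can keep every point away from the centers of the unit cubes. The next lemma gives one that fails only at points disclosing vertices of the line.

**LEMMA 4.0** There are $0<\delta\le D^{-2}$ with $1/\delta$ polynomial, and a linear map $E:\mathbb R^q\to\mathbb R^D$ with $\|E\theta\|_\infty\le D^{-2}\|\theta\|_\infty$, such that for each $f=f_{i,i'}$ there are tame maps $e:\mathbb R^D\to[-1,1]^q$ and $\psi:\mathbb R^D\to[0,1]$ with these properties.

(a) If $\psi(x)>0$, then $d(x+Ee(x))\le1/2-3\delta$.

(b) A polynomial-time procedure, applied to $x$, finds $y_i$ and $y_{i'}$ whenever $\psi(x)<1$. It never returns a wrong vertex.

PROOF. Extend $f$ to $\mathbb R^p$ by first projecting on the cube. We smooth it by a device like the sampling of Chen, Deng and Teng (2009). Take $p+1$ cubical grids of mesh $g$, the $j$th shifted by $jg/(p+1)$ in every coordinate. Give each grid a weight, a product of values of $\lambda$, that is $0$ within $g/(4p+4)$ of its walls and $1$ at distance $g/(2p+2)$ or more. A coordinate of $\xi$ can lower only one weight, so some weight is $1$.

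Let $\tilde f(\xi)$ be the weighted mean of $f$ at the centers of the cells containing $\xi$. For a suitable polynomial $1/g$, the map $\tilde f$ is tame and $\|\tilde f-f\|\le\epsilon\sqrt p/4$.

Let $\vartheta<1/3$ be a small absolute constant. Put $\delta_j=D^{-2}\vartheta^j$ and $\delta=\delta_{J+1}$. Index the coordinates of a block by $\{1,\dots,p\}^J\times\{1,\dots,D/p^J\}$. We move $x$ in $J$ rounds.

In round $j$, the $j$th digit divides the coordinates into $p$ classes. For a coordinate $a$, let $\delta_jo_a$ be the signed distance from the current $x_a$ to the nearest point of $\mathbb Z+\frac12$, and put $g_a=\lambda(3-|o_a|)$. For each class $c$, set

$$\xi_c=\frac{\operatorname{mean}_{a\in c}\,g_ao_a}{\vartheta+\operatorname{mean}_{a\in c}\,g_a}.$$

Put $\theta=\tilde f(\xi)$, and add $\delta_j\theta_c$ to every coordinate of class $c$.

Let $e(x)$ be the list of the $J$ vectors $\theta$, and let $Ee(x)$ be the total displacement. Let $\psi$ be the product over the rounds of

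$$\lambda\Big(\frac{16\|\theta-\xi\|^2}{3\epsilon^2p}-\frac13\Big).$$

If $\psi<1$, then $\|\theta-\xi\|<\epsilon\sqrt p/2$ in some round. The projection of that $\xi$ on the cube is moved less than $3\epsilon\sqrt p/4$ by $f$, which leaves a margin for rounding. Trying all rounds and checking the candidates with Test proves (b).

For (a), let $B_j$ be the set of coordinates within $3\delta_j$ of $\mathbb Z+\frac12$ after $j-1$ rounds. A coordinate $a\in B_{j+1}$ of class $c$ has $|o_a-\theta_c|\le3\vartheta$ in round $j$. Hence $g_a=1$ and $a\in B_j$. Outside $B_j$ we have $g_a=0$. Writing $\mu_c$ for density within class $c$, we obtain

$$|\xi_c-\theta_c|\le3\vartheta+\frac{\vartheta+4\mu_c(B_j\setminus B_{j+1})}{\mu_c(B_{J+1})}.$$

Suppose $B_{J+1}$ has more than $s=\alpha D$ members. The digits are independent, so by Bessel's inequality the variances of $\mu_c(B_{J+1})$ in the $J$ rounds sum to at most $1$. The densities of the sets $B_j\setminus B_{j+1}$ also sum to at most $1$. In some round both quantities are at most $2/J$.

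In that round, by the inequalities of Chebyshev and Markov, all but a fraction $8/(J\alpha^2)+2/(J\vartheta)$ of the classes satisfy $\mu_c(B_{J+1})\ge\alpha/2$ and $\mu_c(B_j\setminus B_{j+1})\le\vartheta$. For these classes $|\xi_c-\theta_c|\le13\vartheta/\alpha$, and for the others it is at most $4$. Choose $\vartheta$ small and then $J$ large, depending only on $\alpha$ and $\epsilon$. Then $\|\xi-\theta\|\le\epsilon\sqrt p/4$, so $\psi=0$. This proves (a). ∎

**CONSTRUCTION 4.1** We make this displacement invertible by recording it in a second block. Let $r\le\rho$ have polynomial reciprocal. Define $S_r(t+1)=S_r(t)+1$ and

$$S_r(t)=8rt+(1-8r)\,\lambda\big((t-\tfrac12+\delta)/(2\delta)\big),\qquad0\le t\le1 .$$

Applied to each coordinate, $S_r$ is a tame diffeomorphism. If $x=S_r(\hat x)$, then

$$d(x)\le r\ \Rightarrow\ d(\hat x)\le\tfrac18,\qquad\quad d(\hat x)\le\tfrac12-\delta\ \Rightarrow\ d(x)\le4r.\tag{6}$$

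Put $\phi=1-\chi_{1/8}$ and $\psi_r(x)=\psi(\hat x)$. Let sat be a fixed $C^2$ spline, equal to the identity on $[-2,2]$ and bounded by $3$, applied to each coordinate. The *repair* of $x$ by $x'$, with group $k$, radius $r$ and strength $t\in[0,1]$, is the map $(x,x')\mapsto(\bar x,\bar x')$ given by

$$\bar x'=x'+t\phi(\hat x)\frac rqW_ke(\hat x),\qquad
\bar x=S_r\Big(\hat x+t\phi(\hat x)\,E\operatorname{sat}\big(\tfrac qr\ell_k(\bar x')\big)\Big).$$

It moves $x'$ by at most $r$, within the range of $W_k$. The relation between $x$ and $\bar x$ involves the second block only through $\ell_k(\bar x')$.

**LEMMA 4.2** The repair is a tame diffeomorphism, and the following hold.

(a) If $t=0$, or $d(x)\le r$, or $d(\bar x)\le r$, it moves neither block.

(b) There is $r^*>0$, with polynomial reciprocal, such that $d(\bar x)\le4r$ whenever $t=1$, $d(x')\le r^*$, and $\psi_r>0$ at some point within $r^*$ of $x$.

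PROOF. The first formula is a shear. For fixed $\bar x'$, the term added to $\hat x$ in the second has Lipschitz constant at most $32\sqrt D\cdot3D^{-3/2}<1/2$. This gives the first assertion.

The map of $\hat x$ just described is a bijection fixing every point with $\phi=0$. Together with (6), this gives (a).

For (b), suppose first that $\phi(\hat x)<1$. Then $d(\hat x)<1/4$, and (6) applies after the small displacement. If $\phi(\hat x)=1$, then (3) shows that the argument of sat is $e(\hat x)+(q/r)\ell_k(x')$. For $r^*$ small enough, the argument of $S_r$ is within $\delta$ of $x''+Ee(x'')$, for some $x''$ with $\psi(x'')>0$. Apply Lemma 4.0(a) and (6). ∎

**CONSTRUCTION 5.0** We describe level $k$, for $1\le k\le K$. Put $\epsilon_0=\rho/(8\Lambda)$, and choose

$$\epsilon_0\gg\epsilon_1\gg\cdots\gg\epsilon_6\gg\nu$$

in this order. Each new number is the reciprocal of a fixed power of $K$, so high that the number is negligible against all the polynomial bounds arising from its predecessors. All are much larger than $2^{-K}$.

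The level receives a block $a$ from below, three new blocks $u,v,w$, and a number $H\in[0,3K]$ from above. It has two *keys* $\gamma,\gamma'\in\mathbb R^D$, and one map $f$ for use in its repairs. Put

$$\tilde u=S_{\epsilon_6}(u+\gamma),\qquad\tilde w=S_{\epsilon_6}(w+\gamma').$$

We say that $u$ *misses* its key if $d(u+\gamma)\le\frac12-\delta$. Then $d(\tilde u)\le4\epsilon_6$. The same term is used for $w$. From the initial value of $\tilde w$ define

$$\zeta=1-\chi_{4\epsilon_2}(\tilde w)+\chi_{\epsilon_2}(\tilde w),\qquad H'=\zeta H,$$

$$t_1=\lambda(H'-3k+3),\qquad t_2=\lambda(H'-3k+2),\qquad t_3=\lambda(H-3k+1).$$

Thus $\zeta=1$ unless $\epsilon_2<d(\tilde w)<8\epsilon_2$, and $\zeta=0$ when $2\epsilon_2\le d(\tilde w)\le4\epsilon_2$. If $t_2>0$, then $t_1=1$. If $t_3>0$ and $\zeta=1$, then $t_1=t_2=1$.

The four blocks are updated as follows. Both repairs use group $k$.

1. Apply to $(a,\tilde u)$ the $k$-twist by $(1-t_1)\Theta_{\epsilon_0}+t_1\psi^*\Theta_{\epsilon_0,\epsilon_5}$.
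2. Repair $v$ by $\tilde u$, with radius $\epsilon_4$ and strength $t_2$.
3. Apply to $(\tilde u,v)$ the $(k+1)$-twist by $t_2\Theta_{\epsilon_1}$.
4. Apply to $(a,\tilde u)$ the $k$-twist by $-\Theta_{\epsilon_0}$.
5. Apply the $(k+1)$-contraction to $v$.
6. Repair $v$ by $\tilde w$, with radius $\epsilon_1$ and strength $t_3$.
7. Apply to $(v,\tilde w)$ the $(k+1)$-twist by $t_3(\Theta_{\epsilon_0}-\Theta_{\epsilon_3})$.
8. Apply the $(k+1)$-contraction to $v$.

In step 1, $\psi^*=\psi_{\epsilon_4}(v)\,\psi_{\epsilon_1}(v^*)$, where $v^*$ is what steps 2, 3 and 5 would make of $v$ if they began with $\tilde u=0$. So $\psi^*$ depends only on $t_2$ and the initial $v$.

The final $v$ is called $z$ and is passed upward. The *side output* is the final value of

$$\eta=\big(a,\ S_{\epsilon_6}^{-1}(\tilde u)-\gamma,\ S_{\epsilon_6}^{-1}(\tilde w)-\gamma'\big).$$

Steps 1 through 4 repair $v$. They leave the record in $a$ if they can, and in $\tilde u$ otherwise. Steps 6 and 7 are a second repair, used when the first has failed. Before $\tilde w$ can become unusable it must cross the region $\zeta=0$. There everything below it is switched off, and the lower keys can be changed.

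Three terms will be used.

- A block passed between levels is *calm* if $d(c)<\epsilon_0$ and $\|b\|\le\nu$. We use the $k$-base and $k$-content for $a$, and those of index $k+1$ for $z$.
- The level is *live* if $t_1\psi^*\Theta_{\epsilon_0,\epsilon_5}>0$ in step 1.
- The level is *primed* if $\psi^*>0$ and, after step 1, the $k$-base and $k$-content of $\tilde u$ satisfy $d(c'),\|b'\|\le\Lambda\epsilon_5$.

A live level is primed, because a twist preserves $c'$ and $R$. The level is also primed if $t_1=1$, $\psi^*>0$ and $u$ misses its key, since then it is either live or step 1 does nothing.

**CLAIM 5.1**

(a) Suppose the level is primed and $t_2=1$. Then step 3 is an exchange, step 6 is the identity near the point, steps 5 and 8 multiply the content by $\nu$, and $z$ is calm. The block $v$ enters step 7 with $d(c)<\epsilon_3$ and $\|b\|\le\nu$. If $w$ misses its key, step 7 does nothing.

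(b) Suppose $t_3=1$ and initially $d(\tilde w)\le8\epsilon_2$. Suppose also that the level is primed, or that $\psi_{\epsilon_1}>0$ at the block $v$ entering step 6. Then step 8 multiplies the content by $\nu$, and $z$ is calm. If initially $d(\tilde w)\ge\epsilon_2$, step 7 is an exchange.

(c) Suppose $u$ misses its key. Suppose also that $t_1=0$, or that $a$ is calm and $\psi^*=1$. Then steps 1 through 4 return $\tilde u$ to its initial value, and their effect on $a$ and $v$ is the same for every key that $u$ misses.

PROOF. We use (4) and the ordering of the parameters throughout.

(a) By Lemma 4.2(b), both $d(v)$ and $d(\tilde u)$ are at most $4\epsilon_4$ after step 2. So step 3 is an exchange. It leaves $v$ with $d(c)\le5L_0\epsilon_4$ and $\|b\|\le\Lambda\epsilon_5$. Step 5 multiplies $b$ by $\nu$. Now $d(v)<\epsilon_1$, so Lemma 4.2(a) applies to step 6.

In step 7 either the angle is zero or $R\le\Lambda\epsilon_0=\rho/8$. Hence step 8 multiplies the content by $\nu$, and $z$ is calm. If $w$ misses its key, then $\Theta_{\epsilon_0}=\Theta_{\epsilon_3}=\pi/2$ in step 7.

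(b) If the level is primed, the cutoff at the base of $\tilde u$ in step 3 equals $1$. So the block $v$ entering step 6 depends on $\tilde u$ only through its $k$-content. The Lipschitz constant of this dependence does not involve $\epsilon_5$ or $\nu$. That block is therefore within $\epsilon_2$ of $v^*$.

Under either hypothesis, then, Lemma 4.2(b) applies to step 6, after which $d(v),d(\tilde w)\le4\epsilon_1$. It follows that $\Theta_{\epsilon_0}=\pi/2$ in step 7, that step 8 multiplies the content by $\nu$, and that $z$ is calm.

Suppose $d(\tilde w)\ge\epsilon_2$ initially. By Lemma 4.2(a), step 6 either leaves $\tilde w$ fixed or produces $d(v)>\epsilon_1$. So one of the two blocks has $d\ge\epsilon_2$, and $\Theta_{\epsilon_3}=0$.

(c) If $t_1=0$, then $t_2=0$ and step 4 undoes step 1. In the other case step 1 is an exchange. It gives $\tilde u$ the content $b$ of $a$, and gives $a$ the negative of the content $b'$ of $\tilde u$.

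Steps 2 and 3 keep the $k$-base of $\tilde u$, and the cutoff at $\tilde u$ in step 3 equals $1$. So the new $v$ and the new content $b''$ of $\tilde u$ depend only on $b$, $v$ and $t_2$. Also $\|b''\|\le\nu+\epsilon_4+\Lambda\epsilon_1<\epsilon_0/2$. Step 4 therefore has angle $-\pi/2$. It gives $b''$ to $a$ and returns $b'$ to $\tilde u$. ∎

With $t_1,t_2,t_3$ held fixed, the level is a diffeomorphism $(a,u,v,w)\mapsto(z,\eta)$. Let $A=\partial z/\partial a$, and let $C=\partial a/\partial z$ for its inverse. Then $\|A\|\le P$ and $\|C\|\le P\nu^{-2}$. Since $a$ is moved only along $WV_k$, the range of $C$ lies in $WV_k$. Below, a dot denotes a first-order variation, and $b$ is the $k$-content of $a$.

**CLAIM 5.2**

(a) If the level is not live, then $A=C=0$.

(b) If $a$ is calm, then $\|A\dot a\|\le P\|\dot b\|$.

(c) If the level is live and $t_3=1$, then $z$ is calm. If $a$ is also calm, then $\dot a$ changes the $(k+1)$-content of $z$ by at most $(1+2/K)^2\nu^2\|\dot b\|$, and $C$ has norm at most $(1+2/K)^2\nu^{-2}$ on $WV_{k+1}$.

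PROOF. (a) The nonnegative function $t_1\psi^*\Theta_{\epsilon_0,\epsilon_5}$ vanishes at the point, so its derivative vanishes too.

If $t_1=1$, the derivative of step 1 is the identity. The block $a$ is next used in step 4, whose results are side outputs. Hence $A=C=0$.

If $t_1<1$, then $t_2=0$. The pair $(a,\tilde u)$ is then coupled to the other blocks only through $\psi^*$, and this coupling has derivative zero.

(b) The cutoff at the base of $a$ equals $1$. So the variation of $\tilde u$ in step 1 depends only on $\dot b$.

(c) Suppose first that $\zeta=1$. Then $t_1=t_2=1$, and Claim 5.1(a) applies. When $a$ is calm, Lemma 3.1 applies to steps 1 and 7. Indeed, in each the first block has content at most $\nu$, and the angle has the form $\mu\omega(R/r)$ or $\pi/2-\mu\omega(R/r)$. Neither angle varies with the base of the first block.

Going forward, step 1 passes $\dot b$ to $\tilde u$ with gain at most $1+2/K$. Step 2 does not alter groups $k+1,\dots,K+1$ of $\tilde u$, and step 3 makes them the content of $v$. Steps 5, 7 and 8 have gains at most $\nu$, $1+2/K$ and $\nu$.

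Going backward, a variation of $z$ in $WV_{k+1}$ changes only its content. Undoing steps 8 through 5 multiplies that change by at most $(1+2/K)\nu^{-2}$. Undoing step 3 transfers it entirely to groups $k+1,\dots,K+1$ of $\tilde u$. The inverse of step 2 reads only group $k$, so the initial $v$, and with it $\psi^*$, does not vary. Undoing step 1 costs another factor $1+2/K$.

Now suppose $\zeta<1$. By Claim 5.1(b), $z$ is calm and step 7 is an exchange. The content of $z$ is then $-\nu$ times groups $k+1,\dots,K+1$ of $\ell(\tilde w)$. Step 6 neither reads nor alters these groups. Both gains are therefore zero. ∎

**CONSTRUCTION 6.0** We assemble the levels. Let $D'$ be a prime between $D$ and $2D$. Regard the bits of $y_j$ as the coefficients of a polynomial over the field of $D'$ elements. Its values at $D$ fixed points, taken in $\{0,\dots,D'-1\}$ and divided by $4D'$, form the key $\gamma(j)\in[0,\frac14]^D$.

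The unknown is $x=(x_0,\dots,x_K)\in\mathbb R^D\times(\mathbb R^{3D})^K$. Put $\sigma_k=\nu^{2(K-k)}$. The new blocks of level $k$ are $(u,v,w)=x_k/\sigma_k$.

Start with $H_K=3K$ and $j_K=0$, and go down the levels. At level $k$ put

$$i_k=j_k+l_{k-1}+2,\qquad H=H_k,\qquad\gamma'=\gamma(i_k),\qquad f=f_{i_k-1,\;j_k+l_k},$$

and set $H_{k-1}=H'$. If $d(\tilde w)<2\epsilon_2$, put $j_{k-1}=j_k$. If $d(\tilde w)>4\epsilon_2$, put $j_{k-1}=i_k$. In between, make either choice. Finally put

$$\gamma=\gamma(j_{k-1}+l_{k-1}+1).$$

Since $l_k=2l_{k-1}+3$, this is $\gamma(i_k-1)$ under the first choice and $\gamma(j_k+l_k)$ under the second.

Now start with $z_0=x_0/\sigma_0$ and go up. Level $k$ takes $a=z_{k-1}$ and produces $z_k$ and $\eta_k$. Define

$$G(x)=(z_K,\ \sigma_1\eta_1,\ \dots,\ \sigma_K\eta_K).$$

When the choice of $j_{k-1}$ is free, $H_{k-1}=0$. Then $t_1=t_2=0$ at level $k$, and $t_1=t_2=t_3=0$ at every lower level. The steps concerned do not depend on their keys or on $f$, so $G$ is well defined. For the same reason, near any point $G$ agrees with a map in which all the choices are fixed. Hence $G$ is $C^2$, with second derivatives at most $2^{\text{polynomial}}$.

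The definitions also give:

$$t_1>0\text{ at level }k\quad\Longrightarrow\quad t_3=1\text{ at level }k-1.\tag{7}$$

**CLAIM 6.1** The derivative of $G$ and its inverse are polynomially bounded, uniformly in $x$.

PROOF. Write $A_k,C_k$ for the matrices of Claim 5.2 at level $k$. We first show that, for $j<k$,

$$\|A_k\cdots A_{j+1}\|\le P\nu^{2(k-j)-4},\qquad\|C_{j+1}\cdots C_k\|\le P\nu^{-2(k-j)}.\tag{8}$$

This is clear for one factor. If a longer product is nonzero, then levels $j+1,\dots,k$ are all live. By (7) and Claim 5.2(c), the blocks $z_{j+1},\dots,z_{k-1}$ are calm. The sharp bounds of Claim 5.2(c) then apply to every factor except the first and the last. In the first product we also use Claim 5.2(b). In the second we use the fact that $C_{i+1}$ has range in $WV_{i+1}$. Since $(1+2/K)^{2K}\le e^4$, (8) follows.

Consider a variation with $\|\dot x\|=1$. The new blocks of level $k$ vary by at most $1/\sigma_k$. Also $|\dot H_{k-1}|\le|\dot H_k|+P/\sigma_k$, so $|\dot H_k|\le P/\sigma_k$. Thus

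$$\dot z_k=A_k\dot z_{k-1}+O(P/\sigma_k).$$

By (8), $\|\dot z_k\|\le P\nu^{-4}/\sigma_k$, and then $\|\dot\eta_k\|\le P\nu^{-6}/\sigma_k$. This bounds $G'$.

For the inverse, suppose $z$, $\eta$ and $H$ are given at a level. Undoing steps 8, 7 and 6 recovers $\tilde w$, and hence $H'$. Steps 5 through 1 can then be undone. Going down the levels in this way inverts $G$.

Let $M_k$ be the derivative of $(a,H')$ with respect to $(z,H)$ at level $k$. Each inverse contraction contributes a factor $1/\nu$, and the only dependence that passes through both is $C_k$. Therefore

$$\|\nu^2M_k-\operatorname{diag}(\nu^2C_k,0)\|\le P\nu .$$

Expand a product of consecutive matrices $\nu^2M_k$, and apply (8) to each run of diagonal terms. The product has norm at most $P(1+P^2\nu)^K$. This is at most $3P$ once $\nu\le1/(KP^2)$.

A unit variation of $G$ has $\|\dot\eta_k\|\le1/\sigma_k$, so

$$(\dot z_{k-1},\dot H_{k-1})=M_k(\dot z_k,\dot H_k)+O(P/\sigma_{k-1}).$$

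Summing gives $\|\dot z_k\|+|\dot H_k|\le P/\sigma_k$. The new blocks of level $k$ then vary by at most $P\nu^{-2}/\sigma_k$, and so $\|\dot x\|\le P\nu^{-2}$. ∎

It remains to evaluate $G$, although its definition mentions vertices far along the line.

Suppose a rational block $u$ does not miss the key $\gamma(j)$. Then more than $s$ coordinates of $u+\gamma(j)$ lie within $\delta$ of $\mathbb Z+\frac12$. The possible values of a key coordinate are more than $2\delta$ apart, so each coordinate of $u$ suggests at most one field element. Since $s\ge2\sqrt{KD}$, list decoding followed by $\mathrm{Test}(\cdot,j)$ finds $y_j$. We call this *decoding* the block. If decoding fails, the block misses its key.

**ALGORITHM 7.0** Let $x$ be rational. Keep a list of known vertices, beginning with $y_0$.

Go down the levels. At level $k$, try to decode $w$. If this succeeds, compute $H_{k-1}$ and $j_{k-1}$ from their definitions; an approximate comparison of $d(\tilde w)$ with $3\epsilon_2$ suffices. If it fails, put $H_{k-1}=H_k$ and $j_{k-1}=j_k$. Then try to decode $u$.

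Go up the levels. At level $k$ do the following.

(i) Apply the procedure of Lemma 4.0(b) at the two points where $\psi$ is evaluated in $\psi^*$. If $y_{j_{k-1}+l_{k-1}}$ is known, compute its successor.

(ii) Carry out steps 1 through 5. Use the true key $\gamma$ if its vertex is known, and $\gamma=-u$ otherwise.

(iii) Apply the procedure at the point where $\psi_{\epsilon_1}$ evaluates $\psi$ for the block $v$ entering step 6. If $y_{i_k-1}$ is known, compute $y_{i_k}$.

(iv) If $y_{i_k}$ is known, carry out steps 6 and 7. Otherwise omit them and return $w$ unchanged. Carry out step 8.

**CLAIM 7.1** The algorithm computes $G(x)$ to any precision in polynomial time. Moreover, either it finds $y_T$, or $z_K$ is calm.

PROOF. The downward pass is correct, because a block $w$ that misses its key has $\zeta=1$ and $d(\tilde w)<2\epsilon_2$. We show by induction that levels $1,\dots,k$ are computed correctly, and that after level $k$:

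$$y_{j_k+l_k}\text{ is known, or }t_3<1\text{ at level }k,\text{ or }z_k\text{ is calm.}\tag{9}$$

For $k=0$ the first alternative holds. Indeed $l_0=0$, and $j_0$ is either $0$ or the index of a vertex decoded from some $w$.

Consider level $k$. A success of the procedure gives both $y_{i_k-1}$ and $y_{j_k+l_k}$.

Suppose the vertex of $\gamma$ is unknown in (ii). Then $u$ misses its key, $\psi^*=1$, and $y_{j_{k-1}+l_{k-1}}$ is unknown. By (9) for $k-1$, together with (7), either $t_1=0$ or $a$ is calm. The block $u$ also misses the key $-u$. So Claim 5.1(c) shows that (ii) is correct.

Suppose $y_{i_k}$ is unknown in (iv). Then $w$ misses its key, so $\zeta=1$ and $\gamma=\gamma(i_k-1)$. The vertex $y_{i_k-1}$ is unknown as well, so $u$ misses its key and $\psi^*=1$. If $t_3=0$, steps 6 and 7 do nothing. If $t_3>0$, then $t_1=t_2=1$, the level is primed, and they do nothing by Claim 5.1(a). So (iv) is correct.

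To prove (9), suppose $y_{j_k+l_k}$ is unknown and $t_3=1$. The procedure has failed at all three points, so $\psi=1$ at each. If $d(\tilde w)\le8\epsilon_2$, then $z_k$ is calm by Claim 5.1(b). Otherwise $\zeta=1$, $t_1=t_2=1$ and $\gamma=\gamma(j_k+l_k)$. The block $u$ misses this key, so $z_k$ is calm by Claim 5.1(a).

At level $K$ we have $t_3=1$ and $j_K+l_K=T$, which gives the last assertion. The computation composes $O(K)$ tame maps, so polynomially many extra bits control the rounding errors. ∎

PROOF OF THEOREM 1.0. Let $G^*$ agree with $G(0)$ in its side outputs, and have first block $(\frac12,\dots,\frac12)$. Let $P_1$ be a polynomial integer bound for $\|G'(x)^{-1}\|$. Put

$$F(x)=P_1\,(G(x)-G^*).$$

By Claim 6.1, $F$ satisfies (1) with polynomial $Q$. Its second derivatives are at most $2^{\text{polynomial}}$, and Claim 7.1 supplies its program.

At $x=0$ every block $u$ or $w$ misses its key. At level $K$ we have $t_1=1$, so $\tilde u$ has content at most $\Lambda\epsilon_5$ after step 1. Since $v=0$, step 2 does nothing, and steps 3 and 5 leave $\|v\|\le\epsilon_4$. Step 6 then does nothing, and steps 7 and 8 move $v$ by at most $\rho$. Hence

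$$1\le\|F(0)\|\le P_1\big(\tfrac12\sqrt D+1\big).$$

If $z_K$ is calm at $x$, then at least $D-s$ of its coordinates are within $0.001$ of integers. In that case

$$\|F(x)\|\ge0.499\,P_1\sqrt{D-s}>0.9\,\|F(0)\| .$$

So Algorithm 7.0 finds $y_T$ from any $x$ with $\|F(x)\|\le0.9\|F(0)\|$. Finally, append unknowns on which $F$ is the identity, until $n\ge Q$. ∎

**REMARK 7.2** Further padding gives $Q\le n^c$ for any fixed $c>0$. We have not obtained a bounded $Q$, and the degrees of our polynomials are far too large for numerical experiment.

Our bound on $L$ is exponential. By Goldstein's estimate, $L\|F(0)\|$ cannot be made polynomial unless verifiable lines are themselves solvable in polynomial time. The theorems are reductions, so a lower bound on running time still requires an assumption such as that of Remark 1.3.

**Bibliography 8.0**

T. Abbott, D. Kane and P. Valiant. On algorithms for Nash equilibria. Manuscript, 2004.

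C. H. Bennett. Logical reversibility of computation. IBM J. Res. Develop. 17 (1973).

N. Bitansky, O. Paneth and A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. FOCS 2015.

A. Borisevich. Certified inference and training for deep equilibrium networks: a continuation framework with polynomial complexity guarantees. arXiv:2609.16485, 2026.

E. Candès and T. Tao. Decoding by linear programming. IEEE Trans. Inform. Theory 51 (2005).

X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. J. ACM 56 (2009).

J. Fearnley, P. Goldberg, A. Hollender and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM 70 (2023).

J. Fearnley, S. Gordon, R. Mehta and R. Savani. Unique end of potential line. J. Comput. System Sci. 114 (2020).

A. A. Goldstein. How good are global Newton methods? Part 2. Naval Postgraduate School report NPS-53-88-010, 1988.

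J. Hadamard. Sur les transformations ponctuelles. Bull. Soc. Math. France 34 (1906).

M. Hirsch, C. Papadimitriou and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5 (1989).

P. Hubáček and E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. SODA 2017.

P. J. Huber. Robust regression: asymptotics, conjectures and Monte Carlo. Ann. Statist. 1 (1973).

V. Klee and G. Minty. How good is the simplex algorithm? Inequalities III, Academic Press, 1972.

Yu. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. 27 (1983).

A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS 2016.

S. Smale. Algorithms for solving equations. Proceedings of the International Congress of Mathematicians, 1986.

M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. J. Complexity 13 (1997).

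N. Yudin and A. Gasnikov. Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
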